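# Maximizing diversity over clustered data within a factor of 3 + ε

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given overlapping clusters in a metric space, we want to select disjoint sets, one per cluster and each within a budget, that maximize the sum of their internal distances plus a monotone submodular quality term. Zhang and Gionis gave a 6-approximation for this problem. Their analysis presumes that every budget gets filled, and its factor grows to as much as 12 when a quality term is combined with odd budgets. We give a randomized $(3+\varepsilon)$-approximation for all instances, with or without the quality term. For instances on which every maximal selection fills all budgets, we give a deterministic $(2+\varepsilon)$-approximation, also under a partition matroid constraint. This factor is optimal if planted clique is hard. Finally, we show that in general it is NP-hard to beat the factor 2, even when all distances are equal.

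## 1 Introduction

In the *dispersion problem* one picks a given number of points from a metric space so that the sum of their pairwise distances is as large as possible. The *diversification problem* adds a monotone submodular function that measures the quality of the chosen points. Both have simple 2-approximation algorithms [4, 13].

Zhang and Gionis [20] introduced a version for clustered data. Each of several overlapping clusters chooses its own representatives, no object may represent two clusters, and only distances within a chosen set count. They showed that the usual greedy and local-search methods have unbounded ratios here, and that greedily adding pairs gives a 6-approximation. We know of no later improvement.

Their algorithm runs until every cluster has used its whole budget, and their proof relies on this. Overlapping clusters, however, can exhaust each other's elements. An algorithm must then also decide which clusters to serve.

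Our main observation is that the two difficulties of the problem, finding a dispersed set and sharing elements, affect different pairs of elements. We compute a random fractional request for each cluster. The requests lose a factor of 2 against the optimum only on pairs whose two elements are both requested in tiny amounts. Tiny requests add up to a concentrated load, so we can serve such pairs at twice the rate of the others.

Our contributions are the following.

- We give a $(3+\varepsilon)$-approximation for intra-cluster dispersion, with no assumption on the instance (Theorem 4.4).
- We obtain the same factor with a monotone submodular quality function, for budgets of any parity (Theorem 5.3).
- We give a local search that is a $(2+\varepsilon)$-approximation whenever its output fills all budgets, also under a partition matroid constraint (Theorem 6.1).
- We show that a $(2-\varepsilon)$-approximation is NP-hard in general (Proposition 3.1).

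The running times are polynomial for fixed $\varepsilon$, but the exponents are large, and we make no claim of practical efficiency.

Section 2 reviews earlier work and Section 3 defines the problem. Sections 4 and 5 treat general instances, without and with a quality function. Section 6 treats filled budgets, and Section 7 concludes. Two proofs are in the Appendix.

## 2 Related work

For one cluster, the factor 2 is due to Hassin et al. [13] for dispersion and to Borodin et al. [4] for diversification. It is optimal if planted clique is hard [4], although Abboud et al. [1] beat it in quasi-polynomial time. Hassin et al. [13] and Hassin and Rubinstein [12] select several sets of prescribed sizes, each of which may use the entire ground set. Cevallos et al. [5] maximize the dispersion of one set under two matroid constraints for negative-type distances. They use the long exchanges of Lee et al. [14], as we do in Section 6.

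Our problem is also an allocation problem with pairwise complements. Feige et al. [8] round the configuration LP of such problems in random order and lose a factor of 3. Ma et al. [15] improve random-order rounding by attenuation. Our rounding builds on both ideas. Its new feature is that it protects small requests at the same time.

The other tools we borrow are these. We condition a Sherali–Adams relaxation [19] to reduce correlation, following Barak et al. [2] and Raghavendra and Tan [18]. Weighting points so that a metric instance behaves like a dense one goes back to Fernandez de la Vega and Kenyon [10]. The use of Harris' inequality [11] in submodular rounding follows Bansal et al. [3] and Chekuri et al. [6]. For the quality term we combine the linear upper bounds of Nemhauser et al. [16, 17] with online gradient ascent [21].

## 3 Notation and problem definition

The input consists of a set $U$ of $n$ elements, a metric $d$, clusters $C_1,\dots,C_m$ that cover $U$, and integer budgets $b_j\ge1$. A *solution* $S=(S_1,\dots,S_m)$ consists of pairwise disjoint sets $S_j\subseteq C_j$ with $|S_j|\le b_j$.

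We write $d(A)$ for the sum of distances over unordered pairs in $A$, and $d(A,B)=\sum_{u\in A,v\in B}d(u,v)$. Problem ICD maximizes $D(S)=\sum_j d(S_j)$. Problem ICDQ maximizes
$$f(S)=Q\Big(\bigcup_j S_j\Big)+\lambda D(S),$$
where $\lambda\ge0$ and $Q$ is a non-negative monotone submodular function given by a value oracle. Counting ordered pairs, as in [20], only rescales $\lambda$.

We put $Q(B\mid A)=Q(A\cup B)-Q(A)$. Throughout, $O$ is an optimal solution and $M$ is the best value of a solution with at most two elements. Then $M\le f(O)\le 2n^2M$.

**Complexity.** The competition for elements is by itself enough to force a factor of 2.

**Proposition 3.1.** *For every $\varepsilon>0$, it is NP-hard to approximate ICD within $2-\varepsilon$, even when all distances equal 1.*

The proof is in the Appendix.

## 4 Maximizing dispersion

The configuration LP contains single-cluster dispersion, so we cannot expect to solve it within a factor better than 2. Combined with the factor 3 of random-order rounding, this would again give 6. We therefore track where the first loss occurs.

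Fix $0<\varepsilon<1/20$, and let
$$\delta=\varepsilon^2,\qquad k_0=\lceil4/\varepsilon^3\rceil,\qquad \eta=\varepsilon/72,\qquad r=\lceil \eta^{-4}/\delta\rceil .$$
A coordinate of $p\in[0,1]^U$ is *light* if $p_v\le\delta$, and *heavy* otherwise. Let $p^L$ be $p$ with its heavy coordinates set to zero, and define
$$F(p)=\sum_{\{u,v\}}d(u,v)p_up_v,\qquad \Phi(p)=F(p)+F(p^L).$$
Thus $\Phi$ counts pairs of light coordinates twice. We will find random vectors whose total $\Phi$-value is nearly $D(O)$, and then recover a third of that value.

**The relaxation.** Cluster $j$ has two kinds of *types*.

A *small type* is a set $A\subseteq C_j$, possibly empty, with $|A|\le\min\{b_j,k_0\}$. It has one variable $Y_{j,A}\ge0$.

A *large type* is a tuple $\theta=(j,k,c,W,K)$ consisting of

- an integer size $k$ with $k_0<k\le\min\{b_j,n\}$;
- a center $c\in C_j$;
- a scale $W=i\cdot d(c,v)$, for some $v\in C_j\setminus\{c\}$ and $i\in\{1,\dots,k\}$;
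- an integer $K$ with $k\le K\le2k$.

It defines weights $\omega_v=1+\lfloor k\,d(c,v)/W\rfloor$ and the set $C_\theta=\{v\in C_j:\omega_v\le K\}$. Note that
$$d(c,v)\le \tfrac Wk\,\omega_v,\qquad d(u,v)\le \tfrac{2W}k\,\omega_u\omega_v. \tag{4.1}$$
The type has a variable $X_\theta(A)\ge0$ for each $A\subseteq C_\theta$ with $|A|\le r+1$. Write $A+v=A\cup\{v\}$, where $v$ may already lie in $A$. For $|A|\le r$, with $v$ ranging over $C_\theta$, we require
$$X_\theta(A+v)\le X_\theta(A),\quad \sum_vX_\theta(A+v)=kX_\theta(A),\quad \sum_v\omega_vX_\theta(A+v)=KX_\theta(A). \tag{4.2}$$

For each cluster, the variables $Y_{j,A}$ and $X_\theta(\emptyset)$ of its types must sum to 1. For each element $v$ we require
$$\sum_{j}\sum_{A\ni v}Y_{j,A}+\sum_{\theta:\,v\in C_\theta}X_\theta(\{v\})\le1. \tag{4.3}$$
These constraints define a polytope $\mathcal P$ of polynomial size inside a unit cube. We denote its points by $X$. The objective is
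$$\Lambda(X)=\sum_{j,A}d(A)Y_{j,A}+\sum_\theta\Big(\sum_{\{u,v\}}d(u,v)X_\theta(\{u,v\})-\frac{\varepsilon kW}{4}X_\theta(\emptyset)\Big).$$

**Requests.** Given $X\in\mathcal P$, each cluster $j$ independently draws a *request* $p_j\in[0,1]^U$. It first picks a type, with probability $Y_{j,A}$ or $X_\theta(\emptyset)$. For a small type $A$, the request is $\mathbf 1_A$.

For a large type, let $A_0=\emptyset$ and $A_{s+1}=A_s+u_{s+1}$ for $s<r$, where
$$\Pr[u_{s+1}=u\mid u_1,\dots,u_s]=\frac{\omega_uX_\theta(A_s+u)}{KX_\theta(A_s)} .$$
Pick $i\in\{0,\dots,r-1\}$ uniformly and independently. The request is $p_{jv}=X_\theta(A_i+v)/X_\theta(A_i)$ on $C_\theta$, and zero elsewhere. Its coordinates sum to $k$.

**Lemma 4.1.**
*(a) There is $X^*\in\mathcal P$ with $\Lambda(X^*)\ge(1-\varepsilon)D(O)$ whose requests are always $p_j=\mathbf 1_{O_j}$.*

*(b) For every $X\in\mathcal P$ we have $\sum_j\mathbb E\,p_{jv}\le1$ for all $v$, and $\sum_j\mathbb E\,\Phi(p_j)\ge\Lambda(X)$.*

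*Proof.* (a) If $|O_j|\le k_0$, use the small type $O_j$. Otherwise let $k=|O_j|$ and let $c\in O_j$ minimize $d(c,O_j)$, so that $k\,d(c,O_j)\le2d(O_j)$. Let $v\in O_j$ be furthest from $c$, and obtain $W$ by rounding $d(c,O_j)$ up to a multiple of $d(c,v)$. Then $d(c,O_j)\le W\le 2d(c,O_j)$, and $K=\sum_{u\in O_j}\omega_u$ lies in $[k,2k]$.

For this type, set $X_\theta(A)=1$ if $A\subseteq O_j$. Set all other variables of the cluster to zero. The constraints hold, and the penalty $\varepsilon kW/4$ is at most $\varepsilon d(O_j)$.

(b) Condition on a large type $\theta$. By (4.2), for a fixed non-empty set $B$, the ratio $X_\theta(A_s\cup B)/X_\theta(A_s)$ is a martingale for $0\le s\le r+1-|B|$. Taking $B=\{v\}$ and using (4.3) gives the first claim.

Write $p$ for the request, and $q_{uv}=X_\theta(A_i+u+v)/X_\theta(A_i)$. Taking $B=\{u,v\}$ gives $\mathbb E\,q_{uv}=X_\theta(\{u,v\})/X_\theta(\emptyset)$. Since $\Phi(\mathbf 1_A)=d(A)$ for small types, it remains to prove
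$$\mathbb E\sum_{\{u,v\}}d(u,v)q_{uv}\le\mathbb E\,\Phi(p)+\varepsilon kW/4. \tag{4.4}$$

*Correlation.* Let $p^s_v=X_\theta(A_s+v)/X_\theta(A_s)$. Martingale increments are orthogonal, so
$$\sum_{s<r}\mathbb E\sum_v\omega_v(p_v^{s+1}-p_v^s)^2\le\mathbb E\sum_v\omega_v(p^r_v)^2\le K.$$
At step $i$, element $u$ is drawn with probability $\omega_up_u/K$, and $p_v$ then becomes $q_{uv}/p_u$. Hence
$$\mathbb E\sum_{u:\,p_u>0}\ \sum_v\omega_u\omega_v\frac{(q_{uv}-p_up_v)^2}{p_u}\le\frac{K^2}r .$$
Let $H$ and $L$ be the heavy and light coordinates of $p$ in $C_\theta$, and define
$$\Gamma=\sum_u\sum_{v\in H}\omega_u\omega_v|q_{uv}-p_up_v|.$$
Terms with $p_u=0$ vanish. Since $\sum_u\omega_up_u=K$, we have $\sum_u\sum_{v\in H}\omega_u\omega_vp_u\le K^2/\delta$. The Cauchy–Schwarz inequality now gives
$$\mathbb E\,\Gamma\le K^2/\sqrt{r\delta}\le4k^2\eta^2 .$$

*Pairs that meet $H$.* By (4.1), these contribute at most $F(p)-F(p^L)+2W\Gamma/k$ to $\sum d(u,v)q_{uv}$.

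*Pairs inside $L$.* Let $\Sigma_L$ be their contribution. Put
$$\ell=\sum_{v\in L}p_v,\qquad e_u=\sum_{v\in H}|q_{uv}-p_up_v|,\qquad g(w)=\sum_{u\in L}p_ud(u,w).$$
From $\sum_vq_{uv}=kp_u=\sum_vp_up_v$ we get $\sum_{v\in L}q_{uv}\le\ell p_u+e_u$. So for every $w\in U$, the triangle inequality and (4.1) give
$$\Sigma_L\le\sum_{u\in L}(\ell p_u+e_u)\,d(u,w)\le\ell g(w)+W\Gamma/k+\Gamma\, d(c,w).$$

We use two choices of $w$. For $w=c$, we have $g(c)\le WK/k\le2W$. For a minimizer $w$ of $g$, we have
$$\ell g(w)\le\sum_{v\in L}p_vg(v)=2F(p^L),\qquad \ell\,d(c,w)\le g(c)+g(w)\le4W.$$
If $\ell>0$, the better of the two choices yields
$$\Sigma_L\le2F(p^L)+\frac{W\Gamma}k+\min\Big\{2W\ell,\frac{4W\Gamma}\ell\Big\}\le2F(p^L)+\frac{W\Gamma}k+W\sqrt{8\Gamma}.$$
If $\ell=0$, then $\Sigma_L=0$ and the final bound holds as well.

In total, $\sum d(u,v)q_{uv}\le\Phi(p)+3W\Gamma/k+W\sqrt{8\Gamma}$. The error terms have expectation at most $(12\eta^2+\sqrt{32}\,\eta)kW\le18\eta kW=\varepsilon kW/4$. This proves (4.4). ∎

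**Proposed rounding.** Heavy requests for an element race against each other. An early winner takes most of the element, while a late winner leaves room for the light requests. From $X$ we compute
$$x_{jv}=\mathbb E\big[p_{jv}\mathbf 1[p_{jv}>\delta]\big],\qquad a_v=\sum_jx_{jv}\le1 .$$
For $x\in(0,1]$, $a\in[0,1]$ and $T\in[0,\infty]$, define
$$t(x,\tau)=-\frac{\ln(1-2x\tau)}{2x},\qquad \sigma_a(T)=\max\{a,\,e^{-(4/3-a)T}\},\qquad \rho_a(T)=\frac{1-\sigma_a(T)}{1-a}.$$
Here $t(x,\tau)=\infty$ if $2x\tau\ge1$, and $\rho_1\equiv1$. The function $\rho_a$ is non-decreasing and takes values in $[0,1]$.

---

**Algorithm 1: Round$(X)$**

1. Each cluster $j$ draws its request $p_j$ and an independent uniform $\tau_j\in[0,1]$.
2. For each element $v$, using fresh randomness:
   - (a) If $p_{jv}$ is heavy, cluster $j$ *bids* for $v$ with probability $p_{jv}$, independently of the others. Let $z_{jv}$ be the indicator of this bid. If $p_{jv}$ is light, let $z_{jv}=p_{jv}$.
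   - (b) A bid of $j$ arrives at time $t(x_{jv},\tau_j)$. Let $T_v$ be the earliest arrival time, or $\infty$ if there is no bid.
   - (c) If $T_v<\infty$, the earliest bidder gets the share $w'_{jv}=\sigma_{a_v}(T_v)$. Each light request gets $w'_{jv}=p_{jv}\rho_{a_v}(T_v)$. All other shares are zero.
   - (d) Let $\Delta_v=\max\{0,\sum_jp^L_{jv}-(1-a_v)\}$ and $w_{jv}=w'_{jv}/(1+\Delta_v)$. Raise the $w_{jv}$ in index order, keeping $w_{jv}\le z_{jv}$, until they sum to $\min\{1,\sum_jz_{jv}\}$.
   - (e) Put $v$ into at most one set $V_j$, choosing $j$ with probability $(1-\varepsilon)w_{jv}$.
3. Return $S_j=V_j$ if $|V_j|\le b_j$, and $S_j=\emptyset$ otherwise.

---

The shares in step (c) satisfy $w'_{jv}\le z_{jv}$. Their sum is at most $\sigma_{a_v}(T_v)+\rho_{a_v}(T_v)(1-a_v+\Delta_v)\le1+\Delta_v$. So step (d) is well defined, and the output is a solution.

The analysis needs two estimates, which are proved in the Appendix. For $0<x\le a\le1$ and $t=t(x,\tau)$, let
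$$\varphi_{a,x}(\tau)=\sigma_a(t)\,e^{-(a-x)t},$$
with $\varphi_{a,x}(\tau)=0$ if $t=\infty$. An exponential variable of rate 0 is taken to be $\infty$.

**Lemma 4.2.**
*(a) For all admissible parameters, $\int_0^1\varphi_{a,x}\ge1/2$ and $\int_0^1\varphi_{a,x}\varphi_{a',x'}\ge1/3$.*

*(b) If $T$ is exponential with rate at most $a$, then $\mathbb E\,\rho_a(T)\ge0.82$.*

**Lemma 4.3.** *Algorithm 1 satisfies $\mathbb E\,d(S_j)\ge(\frac13-5\varepsilon)\,\mathbb E\,\Phi(p_j)$ for every $j$.*

*Proof.* Fix $j$ and two distinct elements $u,v$.

*The race.* Let $T'_u$ and $T'_v$ be the earliest arrivals from clusters other than $j$. Cluster $i$ bids for $u$ with probability $x_{iu}$, independently of $\tau_i$. By the definition of $t(\cdot,\cdot)$, it has a bid for $u$ that arrives by time $s$ with probability at most $(1-e^{-2x_{iu}s})/2$.

By the union bound, the probability that it reaches neither $u$ by time $s$ nor $v$ by time $s'$ is at least
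$$\tfrac12\big(e^{-2x_{iu}s}+e^{-2x_{iv}s'}\big)\ge e^{-x_{iu}s-x_{iv}s'}.$$
The clusters are independent, so
$$\Pr[T'_u>s,\ T'_v>s']\ge e^{-(a_u-x_{ju})s}\,e^{-(a_v-x_{jv})s'}.$$
Let $E_u$ and $E_v$ be exponential with rates $a_u-x_{ju}$ and $a_v-x_{jv}$. Integrating over level sets shows that, for non-negative non-decreasing functions $g$ and $g'$,
$$\mathbb E[g(T'_u)g'(T'_v)]\ge\mathbb E\,g(E_u)\cdot\mathbb E\,g'(E_v). \tag{4.5}$$

Condition on $p_j$, $\tau_j$ and the bids of $j$. These are independent of $(T'_u,T'_v)$. Then $w'_{jv}=z_{jv}\,g(T'_v)$ for a non-decreasing function $g$:

- If $p_{jv}$ is heavy, then $g(T)=\sigma_{a_v}(t)\mathbf 1[T>t]$ with $t=t(x_{jv},\tau_j)$, as finite ties have probability zero. Here $\mathbb E\,g(E_v)=\varphi_{a_v,x_{jv}}(\tau_j)$.
- If $p_{jv}$ is light, then $g=\rho_{a_v}$, and $\mathbb E\,g(E_v)\ge0.82$.

The same holds for $u$. Apply (4.5), and average over $\tau_j$ and the bids. Since $0.82^2>2/3$ and $0.82/2>1/3$, Lemma 4.2 gives
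$$\mathbb E[w'_{ju}w'_{jv}\mid p_j]\ge\gamma\,p_{ju}p_{jv},$$
where $\gamma=2/3$ if both coordinates are light, and $\gamma=1/3$ otherwise.

*Normalization.* The sum $\sum_{i\ne j}p^L_{iv}$ has mean at most $1-a_v$ and variance at most $\delta$. Hence $\mathbb E[\Delta_v\mid p_j]\le\delta+\sqrt\delta\le2\varepsilon$. Moreover,
$$w_{ju}w_{jv}\ge w'_{ju}w'_{jv}-z_{ju}z_{jv}(\Delta_u+\Delta_v).$$
Given $p_j$, the bids of $j$ are independent of $(\Delta_u,\Delta_v)$. Therefore
$$\mathbb E[w_{ju}w_{jv}\mid p_j]\ge(\gamma-4\varepsilon)\,p_{ju}p_{jv}. \tag{4.6}$$

*Budgets.* Let $\mathcal F$ denote the outcome of step 1. Given $\mathcal F$, the elements are processed independently, and $v$ enters $V_j$ with probability at most $(1-\varepsilon)p_{jv}$. A cluster of small type never exceeds its budget. For a large type, $|V_j|$ has conditional mean at most $(1-\varepsilon)k$ and variance at most $k$, where $k_0<k\le b_j$. Chebyshev's inequality gives
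$$\Pr[\,|V_j|\ge b_j-1\mid\mathcal F\,]\le\frac k{(\varepsilon k-1)^2}\le\frac4{\varepsilon^2k}\le\varepsilon .$$
Consequently, for both kinds of type, and for every set $B$ of at most two elements for which the condition is possible,
$$\Pr[\,|V_j|\le b_j\mid\mathcal F,\ B\subseteq V_j\,]\ge1-\varepsilon. \tag{4.7}$$

Thus $\Pr[u,v\in S_j\mid\mathcal F]\ge(1-\varepsilon)^3\,\mathbb E[w_{ju}w_{jv}\mid\mathcal F]$. Multiply by $d(u,v)$, sum over pairs, and use (4.6). This gives $\mathbb E\,d(S_j)\ge(1-\varepsilon)^3(\frac13-4\varepsilon)\,\mathbb E\,\Phi(p_j)$, which implies the lemma. ∎

**Theorem 4.4.** *For every fixed $\varepsilon>0$, ICD has a randomized polynomial-time algorithm whose output has expected value at least $D(O)/(3+\varepsilon)$.*

*Proof.* Maximize $\Lambda$ over $\mathcal P$ and run Algorithm 1. Each request has polynomially many outcomes, so the $x_{jv}$ can be computed in polynomial time. Lemmas 4.1 and 4.3 give $\mathbb E\,D(S)\ge(\frac13-5\varepsilon)(1-\varepsilon)D(O)$. Rescale $\varepsilon$. ∎

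## 5 Dispersion with submodular quality function

For ICDQ we keep the polytope and the rounding, and change only the choice of $X$. A *sample* of $p\in[0,1]^U$ contains each $v$ independently with probability $p_v$. Given $X$, draw the requests $p_j$, take independent samples $R_j$ of them, and let $R(X)=\bigcup_jR_j$.

We first show that the rounding preserves the quality of $R(X)$.

**Lemma 5.1.** *Algorithm 1 satisfies $\mathbb E\,Q(\bigcup_jS_j)\ge(1-\varepsilon)^2\,\mathbb E\,Q(R(X))$.*

*Proof.* Condition on $\mathcal F$, and form $R(X)$ from the same requests. Let $V=\bigcup_jV_j$. We have $\min\{1,\sum_jz_{jv}\}\ge1-\prod_j(1-z_{jv})$. So each $v$ lies in $V$ independently, with probability at least
$$(1-\varepsilon)\Big(1-\prod_j(1-p_{jv})\Big)=(1-\varepsilon)\Pr[v\in R(X)].$$
Monotonicity and submodularity give $\mathbb E\,Q(V)\ge(1-\varepsilon)\,\mathbb E\,Q(R(X))$.

Order $U$ and let $\mu_v=Q(\{v\}\mid\{u\in V:u<v\})$. Then
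$$Q(V)=Q(\emptyset)+\sum_j\sum_{v\in V_j}\mu_v,\qquad Q\Big(\bigcup_jS_j\Big)\ge Q(\emptyset)+\sum_j\sum_{v\in S_j}\mu_v .$$
Condition on $v\in V_j$. Order the outcomes of every other element as follows: unassigned, then assigned to another cluster, then assigned to $j$. Both $\mu_v$ and $\mathbf 1[|V_j|\le b_j]$ are non-increasing in these independent outcomes.

Harris' inequality [11] states that two such functions have non-negative covariance. With (4.7), it gives $\mathbb E[\mu_v\mathbf 1[v\in S_j]]\ge(1-\varepsilon)\,\mathbb E[\mu_v\mathbf 1[v\in V_j]]$. Summing over $v$ and $j$ completes the proof. ∎

**Lemma 5.2.** *In polynomial time one can compute a random $X\in\mathcal P$ with*
$$\mathbb E\,[\,3Q(R(X))+\lambda\Lambda(X)\,]\ge(1-2\varepsilon)f(O).$$

*Proof.* An *outcome* $h$ of a cluster is a small type, or a tuple $(\theta,u_1,\dots,u_i)$ with $i<r$. Let $y_h(X)$ be its probability, let $p_h$ be the resulting request, and let $\xi_{hv}(X)=y_h(X)\,p_{hv}$.

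Both $y_h$ and $\xi_{hv}$ are linear in $X$. This is clear for small types. For large types the probabilities telescope:
$$y_h=\kappa_hX_\theta(A_i),\qquad \xi_{hv}=\kappa_hX_\theta(A_i+v),\qquad \kappa_h=\frac1r\prod_{s\le i}\frac{\omega_{u_s}}K\le1 ,$$
with $\xi_{hv}=0$ for $v\notin C_\theta$.

Given $X$, draw $R=R(X)$. For each $h$, draw an independent sample $R_h$ of $p_h$, taking $R_h=\emptyset$ if $y_h(X)=0$. These sets define an affine function of $X'\in\mathcal P$:
$$\Psi(X')=\lambda\Lambda(X')+Q(R)+\sum_h\Big(y_h(X')\,Q(R_h\mid R)+\sum_v\xi_{hv}(X')\,Q(\{v\}\mid R\cup R_h)\Big).$$

*The value at $X^*$.* For the outcomes $h$ of cluster $j$, we have $\xi_h(X^*)=y_h(X^*)\mathbf 1_{O_j}$, and the $y_h(X^*)$ sum to 1. Also,
$$Q(R_h\mid R)+\sum_{v\in O_j}Q(\{v\}\mid R\cup R_h)\ge Q(O_j\mid R).$$
So for every draw,
$$\Psi(X^*)\ge\lambda\Lambda(X^*)+Q(R)+\sum_jQ(O_j\mid R)\ge(1-\varepsilon)f(O). \tag{5.1}$$

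*The value at $X$.* Let $Z_1,\dots,Z_s$ be independent random sets with union $Z$, and let $Z_i'$ be independent copies of them. For every monotone submodular $g$,
$$\sum_i\mathbb E\,g(Z'_i\mid Z)\le\sum_i\mathbb E\,g(Z_i\mid Z_1\cup\dots\cup Z_{i-1})=\mathbb E\,g(Z)-g(\emptyset).$$
With $g=Q(\cdot\mid R)$ and the sets $R_h\cap\{v\}$, this gives $\sum_vp_{hv}\,\mathbb E\,Q(\{v\}\mid R\cup R_h)\le\mathbb E\,Q(R_h\mid R)$. With $g=Q$ and the sets $R_j$, it gives $\sum_hy_h(X)\,\mathbb E\,Q(R_h\mid R)\le\mathbb E\,Q(R)$. Hence
$$\mathbb E\,\Psi(X)\le\lambda\Lambda(X)+3\,\mathbb E\,Q(R(X)). \tag{5.2}$$

*Finding $X$.* We use online gradient ascent with lazy projection [21]. It chooses $X^t\in\mathcal P$ from the earlier affine functions $\Psi_1,\dots,\Psi_{t-1}$ by one Euclidean projection. For every sequence of $N$ such functions with gradient norms at most $G$, it guarantees
$$\frac1N\sum_t\Psi_t(X^t)\ge\frac1N\sum_t\Psi_t(X^*)-O\big(G\operatorname{diam}(\mathcal P)/\sqrt N\big).$$

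Let $\Psi_t$ be the function drawn at $X^t$. We have $Q(U)\le nM$, and $\lambda d(u,v)\le M$ whenever $u,v$ share a cluster of budget at least 2. So we can take $G$ to be $M$ times a polynomial, and polynomially many rounds make the error at most $\varepsilon M$. Return $X^t$ for a uniformly random $t$. The lemma follows from (5.1) and (5.2). ∎

**Theorem 5.3.** *For every fixed $\varepsilon>0$, ICDQ has a randomized polynomial-time algorithm whose output has expected value at least $f(O)/(3+\varepsilon)$.*

*Proof.* Round the point given by Lemma 5.2. By Lemmas 4.1, 4.3 and 5.1,
$$\mathbb E f(S)\ge(\tfrac13-5\varepsilon)\,\mathbb E[3Q(R(X))+\lambda\Lambda(X)]\ge(\tfrac13-5\varepsilon)(1-2\varepsilon)f(O).$$
Rescale $\varepsilon$. ∎

## 6 Dispersion with saturated budgets

In this section we also allow the partition matroid constraint of [20]: $U$ is divided into *parts*, and a solution may use at most one element from each part. Singleton parts give the problem studied so far.

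A solution is *saturated* if $|S_j|=b_j$ for all $j$. An instance is *rich* if every inclusion-maximal solution is saturated, so that no cluster can run out of elements. For example, it suffices that each $C_j$ meets at least $\sum_ib_i$ parts, where the sum is over all clusters, including $j$, that meet a common part with $C_j$.

---

**Algorithm 2: Exchange$(N)$**

1. Take the best solution with at most two elements, and extend it to a maximal solution $S$.
2. While some solution differs from $S$ in at most $2N+1$ (cluster, element) pairs and has value above $(1+\frac1{nN})f(S)$, replace $S$ by a maximal extension of it.

---

Since $f(O)\le2n^2M$, there are $O(nN\log n)$ iterations.

**Theorem 6.1.** *Let $N>4$. If the output $S$ of Algorithm 2 is saturated, then $f(O)\le\frac{2N+5}{N-4}f(S)$. In particular, ICDQ has a deterministic $(2+\varepsilon)$-approximation on rich instances, also under a partition matroid constraint.*

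*Proof.* Let $I_j=S_j\cap O_j$, $A_j=S_j\setminus O_j$ and $B_j=O_j\setminus S_j$. Saturation gives $|B_j|\le|A_j|$.

*Swaps.* Form a digraph on the clusters and the parts. Each $a\in A_j$ gives a *removal arc* from $j$ to the part of $a$. Each $o\in B_j$ gives an *insertion arc* from the part of $o$ to $j$.

If $|A_j|=|B_j|=2$, label the elements so that
$$d(o_1,a_2)+d(o_2,a_1)\ge d(o_1,o_2). \tag{6.1}$$
This is possible because $d(B_j,A_j)\ge2d(o_1,o_2)$. In this case *split* $j$ into two nodes, the $i$-th carrying the arcs of $o_i$ and $a_i$.

Each part has in-degree and out-degree at most 1. At each cluster node, the in-degree is at most the out-degree. Remove simple cycles while possible, and then remove maximal paths. These operations preserve the degree inequality, so no path ends at a cluster node. Each insertion arc, of $o\in B_j$ say, is therefore followed by the removal arc of some $\pi(o)\in A_j$. We call the two arcs a *swap*. Also, the two arcs of a part, if both exist, are consecutive on one path or cycle.

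*Moves.* Cut each path into blocks of at most $N$ swaps, using a uniformly random offset. Cut each cycle with $q>N$ swaps into $\lceil q/N\rceil$ such blocks, using a uniformly random rotation. Leave shorter cycles whole. Each gap between consecutive swaps is cut with probability at most $2/N$.

Each block defines a *move*: perform its swaps, and also remove the element of $S$, if any, that still occupies the part of its first inserted element. This last removal is either the first arc of a path, which belongs to no swap, or is caused by a cut. In the latter case we call it *extra*.

Every move is feasible, changes at most $2N+1$ pairs, and visits each cluster node at most once. There are at most $n$ moves. Over all moves, each $o\in B_j$ is inserted exactly once, and each $a\in A_j$ is removed at most $1+2/N$ times in expectation.

*Dispersion.* A move that removes $A'$ from $S_j$ and inserts $B'$ changes $d(S_j)$ by at least
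$$\big[d(B')+d(B',A_j\setminus A')\big]+d(B',I_j)-d(A',S_j).$$
Let $G_j$ be the sum of the bracketed terms over all moves. We claim that $\mathbb E\,G_j\ge(1-4/N)\,d(B_j)$. This is trivial if $|B_j|\le1$.

If $j$ is split, then with probability at least $1-4/N$ it suffers no extra removal. In that event, either its two swaps share a move and $G_j=d(B_j)$, or (6.1) gives $G_j\ge d(B_j)$.

Otherwise $|A_j|\ge3$, and we argue as in [4]. Sum $d(o,o')\le d(o,a)+d(o',a)$ over all pairs $\{o,o'\}\subseteq B_j$ and all $a\in A_j\setminus\{\pi(o),\pi(o')\}$. Each pair appears $|A_j|-2$ times on the left. Each $d(o,a)$ with $a\ne\pi(o)$ appears at most $|A_j|-2$ times on the right. Hence $d(B_j)\le\sum_od(o,A_j\setminus\{\pi(o)\})=G_j$, which proves the claim.

We have $d(A_j,S_j)\le2d(S_j)-d(I_j)$. So the expected total change of $d(S_j)$ is at least
$$(1-4/N)\,d(O_j)-(2+4/N)\,d(S_j).$$

*Quality.* Let $V=\bigcup_jS_j$, and define the marginals $\mu_v$ as in Lemma 5.1. They sum to at most $Q(V)$ over $v\in V$. A move that removes $A'$ and inserts $B'$, over all clusters, changes $Q$ by at least $Q(B'\mid V)-\sum_{a\in A'}\mu_a$. So the expected total change is at least $Q(\bigcup_jO_j)-(2+2/N)Q(V)$.

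By the stopping rule, the changes of $f$ over all moves sum to at most $f(S)/N$. Therefore $(1-4/N)f(O)\le(2+5/N)f(S)$. ∎

**Remark 6.2.** A single cluster with singleton parts and $b_1\le|C_1|$ is a rich instance. So the factor 2 in Theorem 6.1 is optimal if planted clique is hard [4].

## 7 Conclusion

We lowered the approximation factor for diversity maximization over clustered data from 6 to $3+\varepsilon$ on all instances, and to the optimal $2+\varepsilon$ on rich instances. For general instances the best possible factor lies between 2 and 3, and we have not determined it. Theorems 4.4 and 5.3 do not cover a general partition matroid constraint. It would also be useful to attain these factors with faster algorithms.

## Appendix A. Proofs

### A.1 Proof of Proposition 3.1

We use the following form of Feige's theorem [7], given in [9]. Fix constants $c_0,\beta>0$. Given a family of sets of size $s$ on $n=ts$ points, it is NP-hard to distinguish two cases:

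- (i) some $t$ of the sets partition the points;
- (ii) for every $x\le c_0t$, any $x$ sets cover at most $(1-(1-1/t)^x+\beta)n$ points.

Take $c_0=\ln(1/\beta)$, so that the bound in (ii) holds for all $x$. We may assume $t\ge1/\beta$, since otherwise exhaustive search decides the problem. By duplicating points we may assume $s\ge1/\beta$.

Use the sets as clusters, with budgets $s$ and unit distances. In case (i), the optimum is at least $n(s-1)/2\ge(1-\beta)ns/2$.

In case (ii), let $s_1\ge s_2\ge\cdots$ be the sizes of the sets in a solution, padded with zeros, and let $g_i=s(1-1/t)^{i-1}$. Every partial sum of $(s_i)$ exceeds that of $(g_i)$ by at most $\beta n$. Both sequences are non-increasing and bounded by $s$. Summation by parts, applied twice, gives
$$\sum s_i^2\le\sum s_ig_i+\beta ns\le\sum g_i^2+2\beta ns=\Big(\frac1{2-1/t}+2\beta\Big)ns .$$
The solution has value at most $\frac12\sum s_i^2$. So the gap between the two cases tends to 2 as $\beta\to0$. ∎

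### A.2 Proof of Lemma 4.2

(a) Write $\varphi=\varphi_{a,x}=\max\{\varphi_1,\varphi_2\}$, where
$$\varphi_1(\tau)=(1-2x\tau)^{(4/3-x)/(2x)},\qquad\varphi_2(\tau)=a(1-2x\tau)^{(a-x)/(2x)}$$
for $\tau<1/(2x)$, and both functions vanish afterwards. Both are non-increasing and log-concave.

Let $\psi(\tau)=e^{-4\tau/3}$ and $\tau_0=\frac34\ln3<1$. Then $\int_0^{\tau_0}\psi=\frac12$ and $\int_0^{\tau_0}\psi^2=\frac13$. We claim that
$$\int_0^\tau\varphi\ge\int_0^\tau\psi\qquad\text{for all }\tau\le\tau_0. \tag{A.1}$$

It suffices to find $\tilde\varphi\le\varphi$ such that $\{\tilde\varphi\ge\psi\}$ is an interval containing 0 and $\int_0^{\tau_0}\tilde\varphi\ge\frac12$. Indeed, $\int_0^\tau(\tilde\varphi-\psi)$ then first rises and later falls, and it is non-negative at both ends. By log-concavity, each set $J_i=\{\varphi_i\ge\psi\}$ is an interval. Also $0\in J_1$.

*Case $x\le2/3$.* Take $\tilde\varphi=\varphi_1$, and let $y=2x\tau_0\ge3x/2$. Then
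$$\int_0^{\tau_0}\varphi_1=\frac{1-P}{4/3+x},\qquad P=\max\{0,1-y\}^{(\ln3)/y+1/2}.$$
So we need $P\le(1-3x/2)/3$. This is clear if $y\ge1$. For $y<1$, comparing power series gives $\frac{\ln(1-y)}y\le-1+\frac12\ln(1-y)$. Hence
$$P\le\tfrac13(1-y)^{(1+\ln3)/2}\le\tfrac13(1-y)\le\tfrac13(1-3x/2).$$

*Case $x>2/3$.* Take $\tilde\varphi=\varphi$. Since $1/(2x)<\tau_0$, we have $\int_0^{\tau_0}\varphi_2=a/(a+x)\ge\frac12$.

At $\tau=1/(4x)$ we have $\psi=e^{-1/(3x)}$ and $\varphi_1\ge2^{-1/(3x)}\ge\psi$. At the same point, $\varphi_2=a\,2^{-(a-x)/(2x)}$. This is increasing in $a\in[x,1]$, so $\varphi_2\ge x$. Moreover $x\ge e^{-1/(3x)}$, because $x\ln(1/x)\le1-x\le\frac13$. So $J_1$ and $J_2$ intersect, and their union is an interval. This proves (A.1).

Taking $\tau=\tau_0$ in (A.1) gives the first bound of the lemma. Next, let $\psi_0$ equal $\psi$ on $[0,\tau_0]$ and zero afterwards. By (A.1), $\int_0^1\varphi g\ge\int_0^1\psi_0g$ for every non-negative non-increasing $g$. Applying this twice gives
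$$\int_0^1\varphi_{a,x}\varphi_{a',x'}\ge\int_0^1\psi_0\,\varphi_{a',x'}\ge\int_0^1\psi_0^2=\tfrac13 .$$

(b) For $a\in\{0,1\}$ the expectation is 1. Otherwise, since $\rho_a$ is non-decreasing, we may assume that the rate is exactly $a$. Then $1-\mathbb E\,\rho_a(T)=\frac a{1-a}G(a)$, where
$$G(a)=\int_0^\infty\max\{0,e^{-4t/3}-ae^{-at}\}\,dt=\sup_{t\ge0}\Big[\tfrac34(1-e^{-4t/3})-1+e^{-at}\Big].$$
As a supremum of convex functions, $G$ is convex on $[0,1]$. For $a>0$ the supremum is attained where $e^{-(4/3-a)t}=a$, so
$$G(a)=\tfrac14\big((4-3a)\,a^{3a/(4-3a)}-1\big).$$
At $a=0,\frac49,\frac23,\frac89,1$, the values of $G$ are $\frac34,\frac7{36},\frac1{12},\frac{13}{972},0$.

We must show that $aG(a)\le0.18(1-a)$. On $[\frac89,1]$, convexity gives $G(a)\le\frac{13}{108}(1-a)$, which suffices. On the other three intervals, $G$ lies below its chord $\alpha-\beta a$:

| Interval | $\alpha$ | $\beta$ | $(\alpha+0.18)^2$ | $0.72\beta$ |
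|---|---|---|---|---|
| $[0,4/9]$ | $3/4$ | $5/4$ | $0.8649$ | $0.9$ |
| $[4/9,2/3]$ | $5/12$ | $1/2$ | $<0.357$ | $0.36$ |
| $[2/3,8/9]$ | $95/324$ | $17/54$ | $<0.224$ | $>0.226$ |

In each row, the quadratic $\beta a^2-(\alpha+0.18)a+0.18$ has negative discriminant. Hence $a(\alpha-\beta a)\le0.18(1-a)$, as required. ∎
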